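# Model-free control of a class of epidemic models at asymptotically minimal cost under a small ICU capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a policy maker loses by not knowing the epidemiological model when the capacity of intensive care units (ICU) must be respected. We construct one output feedback for a class of compartmental models of unknown dimension, latency and population response, in which the strictest measure makes infections decay. The feedback measures only the ICU load, up to a small error. If the capacity per inhabitant $\varepsilon$ is small and a permanent lockdown would respect the capacity, then so does the feedback. If, in addition, the accumulated ICU load determines the immunity of the population, then its cost is at most $1+C\varepsilon^{\alpha}$ times that of an optimal planner who knows the model and the state. The constants $C,\alpha>0$ depend on the model, but the feedback does not. The cost may weigh time under restrictions, switches, duration and ICU days. An example shows that the assumption on immunity cannot be omitted.

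## 1. Introduction

Decisions on social distancing have to be taken before a reliable model of an epidemic is available. Berger [3] therefore proposed to switch a lockdown on and off at two thresholds for the number of severe cases, adapting the bang-bang funnel controller of [8]. His analysis concerns one SIRASD model, and the admissible thresholds depend on its parameters. He expects the approach to carry over to other models. He also calls for several levels of intervention, and for a total cost which includes duration and deaths. This leads to the question whether a single law can be safe for a large class of models, and how much more it must cost than a policy tailored to the true one.

For the SIR model with known parameters, optimal policies under an ICU constraint are given in [2, 10]. Barrier functions yield safety for more general known models [11]. Parameter-free sliding-mode laws for SEIR, SAIR and SEAIR models are studied in [6], where the number of output derivatives used depends on the model. Periodic lockdowns tuned by a slow outer loop appear in [4]. Closest to our question are [13, 14], which keep an uncertain SIR epidemic feasible by overestimating its severity and study the resulting extra cost. In other control problems, safety can force a loss of the same order as the optimal cost [12]. Moreover, with latency, oscillating policies can outperform steady ones [15], so regulation to a set point need not be the right goal.

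We prove that, for the class of Section 2, ignorance of the model costs nothing to first order as the capacity per inhabitant tends to zero. Theorem 4.1 gives safety, provided that the strictest lockdown suppresses the epidemic and is safe from the initial state. It allows several regions with their own measures and ICUs. Theorem 4.2 gives asymptotic optimality among all safe inputs when immunity is a function of the accumulated ICU load. Section 5 verifies this condition for the SIRASD model and for two standard families of multi-group models.

The controller rehearses schedules at low prevalence, where they are harmless, and repeats the best one at the largest safe scale. The main difficulty is to show that a fully informed planner cannot beat such repeated waves. He may stay at the capacity throughout, whereas a wave must approach it from below without overshoot. We resolve this by a monotone coupling in Proposition 4.4.

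Time-scale separation and scale invariance were used for epidemic feedback in [1]. Reduction to a frozen fast system is the averaging method of [7], and searching through a dense family of candidates is a classical device of adaptive control [9]. Our exponents are far too small for practical use. The results determine what feedback can achieve in principle.

## 2. Epidemiological models and system class

### 2.1. Dynamics of the epidemic

Let $\varepsilon$ be the ICU capacity divided by the population size, and count infected individuals in units of the capacity. The measures form a finite set $U$ containing $0$ (no restriction) and $1$ (strictest lockdown). Inputs $u:[0,\infty)\to U$ are right-continuous with locally finitely many jumps, and $u(0-)=0$. We consider

$$
\begin{aligned}
\dot x(t)&=\big(A(s(t),\psi(t),u(t))+\Delta(t)\big)x(t),\\
y(t)&=\max_i\int_{[0,\infty)}x(t-a)\cdot\mu_i(da),\qquad \mu_i(da)=b_i\,\delta_0(da)+Ge^{aF}g_i\,da .
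\end{aligned}\tag{1}
$$

The vector $x\in\mathbb R^d$ collects the latent and infectious compartments, and $y$ is the load of the fullest of finitely many ICU pools. The densities in $\mu_i$ describe non-infectious compartments, such as hospital wards. The variable $s$, with values in a compact subset $\mathcal S$ of a Euclidean space, collects slow quantities such as immunity, and $\Delta$ is a remainder. Both may be generated by unmodelled dynamics. We require that each input causally determines a unique global solution.

### 2.2. Population response

As in [3], the population follows the measures with a lag:

$$
\dot\psi_j=h_j(\psi,u):=\gamma_j(u)\big(\bar\psi_j(u)-\psi_j\big).\tag{2}
$$

The vector $\psi$ may be absent.

### 2.3. Control objective

We seek to guarantee

$$
y(t)<1\qquad\text{for all }t\ge0 \tag{3}
$$

at small cost $J(u)=J_0(u)+\kappa_3\int_0^\infty y\,dt$, where

$$
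J_0(u)=\int_0^\infty\kappa_0(u(t))\,dt+\kappa_1\,\#\{\text{jumps of }u\}+\kappa_2\sup\{t:u(t)\ne0\}.
$$

Here $\kappa_0(0)=0$, $\kappa_0(u)>0$ for $u\neq0$, and $\kappa_1,\kappa_2,\kappa_3\ge0$. Terms with zero weight are omitted. The benchmark $J^*$ is the infimum of $J$ over all inputs with $y\le1$.

### 2.4. System class

Vector and matrix inequalities are understood entrywise, and $|\cdot|$ is the $1$-norm. Given $M\in\mathbb N$ and a strongly connected directed graph on $\{1,\dots,d\}$, let $\mathcal M$ be the set of Metzler matrices whose entries have modulus at most $M$ and are at least $1/M$ on the edges. For $k\in\{0,1\}$, let $\lambda_k(s)$ be the Perron root of $A(s,\bar\psi(k),k)$. We write $\lambda=\lambda_0$.

A system belongs to $\Sigma_M$ if the following hold for some such graph.

**(A1)** All dimensions and coefficients in (1), (2) are bounded by $M$. The map $A$ is affine in $\psi$, with coefficients that are $M$-Lipschitz in $s$. Both $A$ and $A+\Delta$ take values in $\mathcal M$. Further, $\mu_i\ge0$, $\|e^{aF}\|\le Me^{-a/M}$, and $|\mu_i([0,M])|\ge1/M$ for some $i$. The initial data satisfy $0\le x_j\le M$ on $(-\infty,0]$ and $x_j(0)\ge1/M$.

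**(A2)** We have $\gamma_j(u)\ge1/M$, and $\psi(0)$ and all $\bar\psi(u)$ lie in the box $\Psi=[\bar\psi(1),\bar\psi(0)]$, on which $A$ and $h$ are defined. The map $A$ is non-decreasing in $\psi$. Both $A$ and $h$ are smallest for $u=1$ and largest for $u=0$.

**(A3)** $\lambda_1\le-1/M$ on $\mathcal S$.

**(A4)** As long as $y\le1$, we have $\|\Delta\|\le M\varepsilon$, and $s(\cdot)$ is $M\varepsilon$-Lipschitz.

Let $\sigma(t)=\varepsilon\int_0^ty$ be the accumulated load per inhabitant. The subclass $\Sigma_M^{\rm opt}$ is defined by one more assumption.

**(A5)** We have $\mathcal S=[0,\bar\sigma]$ with $\bar\sigma\le M$, and $s=\min\{\sigma,\bar\sigma\}$. Moreover, $\lambda(s)-\lambda(s')\ge(s'-s)/M$ for $s<s'$, and $\lambda(\sigma^*)=0$ for some $\sigma^*\in[1/M,\bar\sigma-1/M]$.

Thus $\sigma^*$ marks herd immunity. The dependence of $A$ on $s$ has no prescribed parametric form, so the model cannot be identified once and for all at the outset.

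## 3. Controller design

The design parameter is an integer $n$, and $\ell:=(\ln n)^2$. The controller measures $\tilde y=\max\{y+e,0\}$, where the error $e$ is continuous. Throughout we assume

$$
\varepsilon\le n^{-100},\qquad \sup_t|e(t)|\le n^{-100}.\tag{4}
$$

Constants $C,c>0$ depend only on $M$, $U$ and the cost weights, and may change from line to line. We take $n$ large in terms of these data. Note that $e^{-c\ell}$ is eventually smaller than any fixed power of $1/n$.

A *schedule* $w$ is an input on a bounded interval $[0,|w|)$. A *list* $W$ is a set of at most $n$ schedules which contains the empty schedule and whose members satisfy

$$
|w|\le n,\qquad \int\kappa_0(w)+\kappa_1\#\{\text{jumps of }w\}\le n.\tag{5}
$$

A *wave* consists of applying a schedule, then $u=1$ for the time $\ell$, and then *waiting* with $u=0$ until the next wave starts.

The controller $\mathcal C(n,W)$ first applies $u=1$ for the time $\ell$ and waits until $\tilde y=n^{-2}$. It then runs in cycles. A cycle starting at time $t_c$ has the *deadline* $t_c+n^{10}$ and three stages.

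1. **Tests.** For each $w\in W$ in turn, start a wave and wait until $\tilde y$ returns to $n^{-2}$. If $\tilde y$ reaches $1/n$ while $w$ is being applied, pass to the lockdown at once and discard $w$ for this cycle. Otherwise record, from the start to the return, the values $\tilde P=n^2\max\tilde y$ and $\tilde Q=n^2\int\tilde y$, and the cost $\tilde K$. The cost of a time interval consists of its input and switching costs plus $\kappa_2$ times its length.

2. **Selection.** Choose a recorded schedule $w^*$ which minimizes $\tilde K\tilde P/\tilde Q$, and put $\theta^*=(1-1/n)/\tilde P(w^*)$.

3. **Replays.** Until the deadline, start a wave with $w^*$ whenever $\tilde y$ reaches $\theta^*$ during waiting. If the controller is waiting at the deadline and $\tilde y>n^{-2}$, start one last such wave at once. From the deadline on, the next cycle starts as soon as $\tilde y=n^{-2}$ during waiting.

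If the tests do not end before the deadline, the next cycle starts when they end.

To analyse the controller, let $v(s)$ and $l(s)$ be positive right and left Perron vectors of $A(s,\bar\psi(0),0)$. With $\lambda^+=\max\{\lambda,0\}$, we normalize them by

$$
\max_i\int e^{-\lambda^+a}\,v\cdot\mu_i(da)=1,\qquad l\cdot v=1 .
$$

They are Lipschitz in the coefficients and have entries in $[c,C]$. Put $z(t)=l(s(t))\cdot x(t)$. The first lemma shows that, during waiting, the output reveals the hidden state.

**Lemma 3.1.** *There is $r=c\ell$ with the following property. Let $u=1$ on $[t_0-\ell,t_0)$, $u=0$ on $[t_0,t)$, and $y\le1$ on $[0,t]$. If $t\le t_0+3r$, then $|x(t)|+y(t)\le e^{-c\ell}$. In any case, with $s=s(t)$,*

$$
\big|x(t-a)-z(t)e^{-\lambda^+(s)a}v(s)\big|\le n^{-32}\quad(0\le a\le r),\qquad |y(t)-z(t)|\le n^{-30}.
$$

*Proof.* By Lemma A.1, $x$ is bounded, decays exponentially during the lockdown, and grows at most at a bounded rate afterwards. If $r/\ell$ is small, this gives $|x|\le e^{-c\ell}$ on $[t_0-3r,\min\{t,t_0+3r\}]$. Values of $x$ older than $r$ contribute at most $Ce^{-r/M}$ to $y$. This settles the case $t\le t_0+3r$, and shows that the second displayed estimate follows from the first.

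Now let $t>t_0+3r$. If $\lambda(s)<-n^{-33}$, then (A4) gives $\lambda(s(\cdot))\le-\frac12n^{-33}$ on $[\max\{t_0,t-n^{34}\},t]$. By Lemma A.1(v), $|x|\le e^{-c\ell}$ on $[t-r,t]$, and the claim follows.

Let $\lambda(s)\ge-n^{-33}$. On $[t-2r,t]$ the system matrix is $A(s,\bar\psi(0),0)+O(\varepsilon\ell+e^{-c\ell})$. Lemma A.1(i),(ii) yield, entrywise,

$$
x(t-a)=\big(1+O(n^{-99})\big)\,e^{\lambda(s)(2r-a)}\big(l(s)\cdot x(t-2r)\big)v(s),\qquad 0\le a\le r.
$$

Comparing with $a=0$ gives $x(t-a)=(1+O(n^{-99}))z(t)e^{-\lambda(s)a}v(s)$. Replacing $\lambda$ by $\lambda^+$ causes an error $O(\ell n^{-33})$. ∎

The *frozen model* at $s$ is (1), (2) with constant $s$ and $\Delta=0$. The *frozen wave* $(s,w)$ is its solution $X$ with

$$
X(t)=e^{\lambda^+t}v\quad(t\le0),\qquad \psi(0)=\bar\psi(0),
$$

under the input $w$, followed by $1$ until $t_w:=|w|+\ell$, and by $0$ thereafter. Its output $Y$ satisfies $Y(0)=1$, and its peak is $P(s,w)=\max_{[0,t_w]}Y$.

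**Lemma 3.2.** *Let a wave start at time $t_1$ with $\tilde y(t_1)=\theta\in[n^{-2},1]$, and let $|s-s(t_1)|\le n^{-80}$. For $0\le t\le n^6$, as long as $y\le1$ and the input agrees with that of the frozen wave $(s,w)$,*

$$
|y(t_1+t)-\theta Y(t)|\le C\theta n^{-28}\big(1+Y(t)\big).
$$

*The same holds for $\tilde y$.*

*Proof.* By Lemma 3.1, the preceding wait lasted at least $3r$, so $\psi(t_1)=\bar\psi(0)+O(e^{-c\ell})$. The same lemma gives $x(t_1-a)=\theta X(-a)+O(n^{-30})$ for $0\le a\le r$. At $a=0$ this is a relative error $O(n^{-28})$. The difference of the two system matrices has integral $O(n^{-74})$, so $x(t_1+t)=(1+O(n^{-28}))\theta X(t)$ by Lemma A.1(ii). Insert these estimates into (1). The older history contributes $O(e^{-c\ell})$. ∎

If $\lambda=\lambda(s)>0$, then Lemma A.1(v) defines a *return time* $T$ through

$$
l\cdot X(t)=\exp\big(\lambda(t-T)+O(e^{-c(t-t_w)})\big),\qquad t\ge t_w.\tag{6}
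$$

Let $K$ be the input and switching cost of the frozen wave plus $\kappa_2T$, and put

$$
Q=\int_0^{t_w}Y\,dt+\frac1\lambda,\qquad \pi(s,w)=\frac{KP}{Q}.
$$

We call $\pi$ the *price*. It is the cost per unit of accumulated load when the wave is scaled to touch the capacity.

Let $\mathcal F_M$ be the set of coefficient tuples of frozen models satisfying (A1)–(A3). It is a finite union, over dimensions and graphs, of bounded subsets of Euclidean spaces. Distances are taken within these subsets.

**Lemma 3.3.** *Consider a model in $\mathcal F_M$ with $\lambda>0$, and a schedule with $|w|\le n$ and $P\le Cn$.*

*(i) We have*

$$
c\ell\le\lambda(T-t_w)\le C\ell+\ln^+\frac1{|X(|w|)|}\le Ct_w,
$$

*and $|Y(t)-e^{\lambda(t-T)}|\le n^{-28}$ on $[t_w,T+1]$. The empty schedule has $P\le C$ and $\pi\le C\ell$.*

*(ii) Let also $\ell\le L\le n^4$, $|w|\le L$, $\lambda\ge c/L$ and $P\le CL^2$. Passing to a model in $\mathcal F_M$ at distance at most $CL^{-6}$ changes $P$ and $\pi$ by factors $1+O(1/L)$.*

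*Proof.* (i) By Lemma A.1, $|X|\le CP$ up to time $t_w$, and $e^{-C\ell}|X(|w|)|\le|X(t_w)|\le e^{-c\ell}$. Hence (6) at $t=t_w$ gives the bounds on $T$. Lemma 3.1, applied to $X/(Cn)$, gives $|Y-l\cdot X|\le Cn^{-29}$ on $[t_w,T+1]$. On this interval, (6) gives

$$
|l\cdot X-e^{\lambda(t-T)}|\le Ce^{\lambda(t-T)}e^{-c(t-t_w)}\le e^{-c\ell},
$$

since one of the two exponentials is at most $e^{-c\ell}$ and the other is bounded. For the empty schedule, $P\le C$, $K\le C\ell/\lambda$ and $Q\ge1/\lambda$.

(ii) Put $\beta=L^{-6}$. The quantities $\lambda,v,l$ and $\psi(t)$ change by $O(\beta)$, and the densities of $\mu_i$ by $O(\beta(1+a)e^{-a/M})$. By Lemma A.1(ii), $X(t)$ changes by factors $e^{O(\beta(1+|t|))}$. Hence $Y$ changes by $O(\beta LP)$ on $[0,t_w]$, and $Q\ge c$ changes by $O(\beta L^4)$. By (6) at $t=t_w+\ell$, the number $\lambda T\ge1$ changes by $O(\beta L+e^{-c\ell})$. Finally, $\lambda$ changes by a factor $1+O(\beta L)$. ∎

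We now fix a list $W_n$ which is the same for all systems. For each $M$, choose $D_M\ge2$ such that, for all $L\ge2$, the set $\mathcal F_M$ contains an $L^{-6}$-net with at most $L^{D_M}$ points. Put

$$
L_M=n^{1/(2D_M)}\le n^{1/4}.
$$

For each $M\le\sqrt n-1$ with $L=L_M\ge2$, take such a net. At each net point with $\lambda>0$, consider the schedules with $|w|\le L$ and $P\le2L^2$. Choose one whose price is within the factor $1+1/L$ of their infimum, if there is one. Let $W_n$ consist of the empty schedule and those chosen schedules which satisfy (5). Each net has at most $\sqrt n$ points, so $W_n$ is a list.

For a system in $\Sigma_M^{\rm opt}$ and any list $W$, define

$$
\Pi_W(\sigma)=\min\{\pi(\sigma,w):w\in W,\ P(\sigma,w)\le n/2\},\qquad
V(W)=\int_0^{\sigma^*}\big(\Pi_W(\sigma)+\kappa_3\big)\,d\sigma .
$$

By Lemma 3.3(i), $0<\Pi_W\le C\ell$ on $[0,\sigma^*)$.

**Lemma 3.4.** *Let $L=L_M$, $0\le\sigma\le\sigma^*-L^{-1/4}$, $|w|\le L$ and $P(\sigma,w)\le L^2$. Then $\Pi_{W_n}(\sigma')\le(1+C/L)\,\pi(\sigma,w)$ for all $\sigma'\ge0$ with $|\sigma'-\sigma|\le L^{-6}$.*

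*Proof.* Take a net point within $L^{-6}$ of the frozen model at $\sigma$. By Lemma 3.3(ii), $w$ is one of the competitors there, and so is the empty schedule. Since $Q\le P(t_w+1/\lambda)$, every competitor satisfies $c\ell\le K\le CL\pi$. The infimum is therefore positive, and a schedule $w'$ was chosen. Its price is at most $C\ell$, so $K\le C\ell L\le n$ and $w'\in W_n$. A second application of Lemma 3.3(ii) gives $P(\sigma',w')\le3L^2\le n/2$ and the asserted bound. ∎

## 4. Main results

### 4.1. Feasibility of the control design

**Theorem 4.1.** *For every $M$ there is $n_0$ such that the following holds for all $n\ge n_0$ and all lists $W$. Let a system in $\Sigma_M$ satisfy (4), and assume that the input $u\equiv1$ achieves (3). Then $\mathcal C(n,W)$ achieves (3), and its input has finitely many jumps in bounded intervals.*

*Proof.* Each wave lasts at least $\ell$ and has finitely many jumps, so the closed loop is defined by concatenation. We argue up to the first time at which $y=1$, and show that this time does not exist. By assumption, it does not lie in the initial lockdown.

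*Step 1: Tests.* While a schedule is tested, $y\le2/n$, so $|x|\le C/n$ by Lemma A.1(iii). This bound persists during the subsequent lockdown by Lemma A.1(v). By Lemma 3.1, it also holds during the $r$ time units before the test. Hence $y\le C/n$ until the lockdown ends. In particular $1\le\tilde P\le Cn$, and so $n^{-2}<\theta^*\le1-1/n$.

*Step 2: Waiting.* By Lemma 3.1, every wait starts with $\tilde y<n^{-2}$. It ends at the latest when $\tilde y=1-1/n$. Thus $y<1$ during waiting.

*Step 3: Replays.* A replay and the corresponding test both start no later than the deadline. By (A4), Lemma 3.2 applies to both with $s=s(t_c)$. For the test it gives $\tilde P(w^*)=(1+O(n^{-28}))P(s,w^*)$. The replay starts at a level $\theta\le\theta^*$. Until the end of its lockdown we therefore have

$$
y\le(1+Cn^{-28})\,\theta^*P(s,w^*)\le(1+Cn^{-28})(1-1/n)<1 .\qquad∎
$$

### 4.2. Optimality of the control design

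**Theorem 4.2.** *For every $M$ there are $n_0,C,\alpha>0$ such that the following holds for all $n\ge n_0$. Let a system in $\Sigma_M^{\rm opt}$ satisfy (4), and assume that $u\equiv1$ achieves (3). Then the input $u_n$ generated by $\mathcal C(n,W_n)$ achieves (3), and*

$$
J(u_n)\le(1+Cn^{-\alpha})\,J^* .
$$

*For a family of such systems in which $A$, $h$ and the $\mu_i$ do not depend on $\varepsilon$, the value $\varepsilon J^*$ has a finite positive limit as $\varepsilon\to0$.*

The choice $n=\lfloor\varepsilon^{-1/100}\rfloor$ gives the power law stated in the abstract and tolerates measurement errors of size $\varepsilon$. The controller then depends only on $\varepsilon$, $U$ and the cost weights. In particular, it does not depend on $M$.

We derive the theorem from two matching bounds. The first holds for every list.

**Proposition 4.3.** *Under the assumptions of Theorem 4.2, the input generated by $\mathcal C(n,W)$ satisfies $\varepsilon J\le V(W)+C\ell/n$.*

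*Proof.* Put $\zeta=n^{-4}$. The *mass* of a time interval is the integral of $y$ over it. We use Lemma A.1(v) throughout. Every wave starts with $z\ge n^{-2}/2$, and every wait starts with $e^{-Cn}\le z\le e^{-c\ell}$. In particular,

$$
\text{a wait cannot last longer than }Cn^5\text{ while }\sigma\le\sigma^*-\zeta/2.\tag{7}
$$

*Step 1: There are finitely many waves, and they all start with $\sigma\le\sigma^*+\zeta$.* In the wait before a wave, $z$ grows by a factor at least $e^{c\ell}$. Since $\lambda(s(\cdot))$ is non-increasing, this wait began with $\lambda\ge-C\varepsilon$, that is, with $\sigma\le\sigma^*+C\varepsilon$. To pass $\sigma^*+\zeta$, it would have to spend a time of at least $\zeta/(2\varepsilon)$ with $\lambda\le-c\zeta$. From then on $z\le Ce^{-c\zeta^2/\varepsilon}$, and no wave could start.

By Lemma A.1(iii), each wave has mass at least $cn^{-2}$ in its first unit of time. Hence there is a last wave. Once $\sigma$ has reached $\sigma^*+2\zeta$, we have $u=0$ and the remaining mass is at most $C/\zeta$. Thus $\sigma(\infty)\le\sigma^*+3\zeta$.

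*Step 2: The length and the cost of each wave but the last are at most $Cn^3$ times its mass.* The schedule and the lockdown have length and cost at most $Cn$, so only the wait needs attention. Let $\tau$ be its length and $\tau'=\min\{\tau/n,1/\varepsilon\}$.

The integral of $\lambda(s(\cdot))$ over the wait is at most $Cn+C\varepsilon\tau$. By monotonicity, its integral over a final segment of length $t\le\tau'$ is at most $(t/\tau)(Cn+C\varepsilon\tau)\le C$. Therefore $y\ge cn^{-2}$ during the last $\tau'$ time units. This proves the claim if $\tau'=\tau/n$.

Otherwise $\tau>n/\varepsilon$, and $\sigma$ increases by at least $cn^{-2}>2\zeta$ in the final segment. By Step 1, $\sigma\le\sigma^*-\zeta$ before that segment. This contradicts (7).

*Step 3: Cycles which start with $\sigma_c\le\sigma^*-\zeta$.* For a time $2n^{10}$ after the start, $|\sigma-\sigma_c|\le2n^{-90}$. By (7), each wave lasts at most $Cn^5$. So the tests end before the deadline, and the cycle has length between $n^{10}$ and $2n^{10}$.

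Follow a recorded test or a replay from its starting level $\theta$ until $\tilde y$ returns to $\theta$ during waiting, provided that no other wave starts earlier. Its frozen wave at $\sigma_c$ has $P\le Cn$ and $T\le Cn^5$. By Lemma 3.2, $\tilde y/\theta$ and $y/\theta$ equal $Y+O(n^{-27})$. By Lemma 3.3(i), the return occurs at time $T+O(n^{-23})$. Hence cost, peak and mass equal $K$, $\theta P$ and $\theta Q$ up to factors $1+O(n^{-22})$. The same holds for their measured values.

For any $\sigma$ attained in the cycle, let $w$ realize $\Pi_W(\sigma)$. Lemma 3.3(ii) with $L=n^4$ gives $P(\sigma_c,w)\le0.6\,n$, so $w$ is not discarded. The selection rule then yields $\pi(\sigma_c,w^*)\le(1+C/n)\Pi_W(\sigma)$.

A replay which starts and ends at the level $\theta^*$ costs at most $(1+C/n)\pi(\sigma_c,w^*)$ times its mass. The remaining waves are the tests and at most two replays, and together they cost at most $Cn^6$. By Step 2, the cycle has mass at least $cn^7$. Its total cost is therefore at most

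$$
\int_{\rm cycle}\big(\Pi_W(\sigma(t))+C\ell/n\big)\,y(t)\,dt .
$$

*Step 4: Summation.* Since $d\sigma=\varepsilon y\,dt$, the cycles of Step 3 contribute at most $\int_0^{\sigma^*}\Pi_W+C\ell/n$ to $\varepsilon J_0$. By Steps 1 and 2, the later waves except the last contribute at most $Cn^3\zeta=C/n$. The initial phase and the last wave, up to the end of its lockdown, contribute at most $Cn\varepsilon$. Finally, $\varepsilon\kappa_3\int_0^\infty y\le\kappa_3(\sigma^*+3\zeta)$. ∎

**Proposition 4.4.** *Under the assumptions of Theorem 4.2, every input with $y\le1$ satisfies*

$$
\varepsilon J\ge c\qquad\text{and}\qquad\varepsilon J\ge V(W_n)-C\ell L_M^{-1/4}.
$$

*Proof.* We may assume $J<\infty$. Put $L=L_M$ and $\xi=L^{-1/4}$, and let $t_1$ be the first time at which $\sigma=\sigma^*-\xi$. We cut the trajectory into blocks and imitate each block by a frozen wave.

*Step 1: Bounds on $t_1$.* We have $z(0)\ge c$ and $z\le C$. For $t\le t_1$, Lemma A.1(iv),(v) therefore give

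$$
c\,\xi t\le C+C\int_0^t\mathbf 1_{u\ne0}\le C(1+J_0).
$$

The same argument with $\sigma^*/2$ in place of $\xi$, together with $\dot\sigma\le\varepsilon$, gives $J_0\ge c/\varepsilon$. Hence $t_1\le CJ_0/\xi$.

Moreover, $u$ cannot vanish on $[t_1,\infty)$. Otherwise the mass accumulated after $t_1$ while $\sigma\le\sigma^*-\xi/2$ would be at most $C/\xi$. Then $\sigma$ would stay below $\sigma^*-\xi/2$ forever, and $z$ would be unbounded.

*Step 2: Blocks.* Cut $[0,t_1]$ into at most $CJ_0/(\xi L)$ intervals $I$ of length at most $L$. Let $J_I$ be the cost of $I$, counting interior jumps only. By Step 1, $\sum J_I\le J_0$.

Put $E=C\ell^2/\xi$ with $C$ sufficiently large. We claim that, if $\int_Iy>E$, then there are $s\in\sigma(I)$ and a schedule $w$ with $|w|\le L$, $P(s,w)\le L^2$ and

$$
\pi(s,w)\Big(\int_Iy-E\Big)\le(1+C/L)(J_I+E).\tag{8}
$$

Restrict $I$ to the interval between the first and the last time at which $|x|\ge1/L$. By Lemma A.1(iii), such times exist, and the removed part has mass at most $C$. Shift time so that the remaining interval is $[0,L']$, and put $s=\sigma(0)$.

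Let $\bar x$ solve the frozen model at $s$ with input $u$ and initial values $x(0),\psi(0)$. By Lemma A.1(ii), $\bar x=(1+O(\varepsilon L^2))x$ on $[0,L'+\ell]$.

*Step 3: Approaching $\bar x$ from below.* Let $\vartheta=c/L$. For an input $u'$ with $u'(t)\in\{u(t),0\}$, let $x'$ solve the frozen model with history $\vartheta e^{\lambda t}v$ and $\psi'(0)=\bar\psi(0)$. Put

$$
m(t)=\min_j\frac{x'_j(t)}{\bar x_j(t)},\qquad R(t)=\max_j\frac{x'_j(t)}{\bar x_j(t)} .
$$

By (A2), $\psi'\ge\psi$, and the system matrix of $x'$ dominates that of $\bar x$. Hence $m$ is non-decreasing.

We start with $u'=u$. Then $\int|\psi'-\psi|\le C$, so Lemma A.1(ii) gives $R\le1$ on $[0,L'+\ell]$ if the constant in $\vartheta$ is small. We modify $u'$ in $\lceil\ell\rceil$ rounds, each of which preserves this inequality.

A round starts at a time $\tau$, the first at $\tau=0$. It sets $u'=0$ on an interval $[\tau,\tau')$. The maximum of $R$ over $[\tau,L'+\ell]$ depends continuously on $\tau'$, and it is at most $1$ for $\tau'=\tau$. Choose the least $\tau'\in[\tau,L']$ for which it equals $1$, or $\tau'=L'$ if there is none. The next round starts at $\tau''=\tau'+\ell+1$. If $\tau''>L'$, we stop prematurely.

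Suppose that $\tau''\le L'$, so that the maximum equals $1$. After $\tau'$ the two inputs agree, and thus $\int_{\tau'+\ell}^{L'+\ell}|\psi'-\psi|\le e^{-c\ell}$. By Lemma A.1(ii), there is $t^*\in[\tau,\tau'+\ell]$ with $R(t^*)\ge1-e^{-c\ell}$.

After time $\tau$, the function $x'-m(\tau)\bar x$ is a non-negative supersolution of the equation for $\bar x$. At $t^*$, one of its entries is at least $c(R(t^*)-m(\tau))|\bar x(t^*)|$. By Lemma A.1(i), at time $t^*+1$ it dominates $c(R(t^*)-m(\tau))\bar x(t^*+1)$. Therefore

$$
1-m(\tau'')\le(1-c)\big(1-m(\tau)\big)+e^{-c\ell}.\tag{9}
$$

*Step 4: The rounds use little mass.* On $[\tau,\tau')$, the bounded function $l\cdot x'$ grows at the rate $\lambda\ge c\xi$, up to a bounded factor. Hence $\int_\tau^{\tau'}|x'|\le C/\xi$. In the first round, $\tau'-\tau\le C(\ln L)/\xi$. In all later rounds, $\bar x\le Cx'$ by (9).

Each round contains $\ell+1$ further time units. By Lemma A.1(iii), the part of $[0,L']$ covered by the rounds thus has mass at most $C\ell^2/\xi$. For a sufficiently large constant in $E$, a premature stop would contradict $\int_Iy>E$. So all rounds are completed by some time $\tau_e\le L'$, and (9) gives $m(\tau_e)\ge1-e^{-c\ell}$.

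*Step 5: Proof of (8).* Let $w$ be the final input $u'$ restricted to $[0,L')$, and let $X$ be its frozen wave. Then $\vartheta X=x'$ up to time $L'$. By (A2), $\vartheta X\le x'\le\bar x$ on $[L',L'+\ell]$. The history of $\vartheta X$ contributes at most $C\vartheta$ to the output. Since $y\le1$, we obtain

$$
\vartheta P\le1+C/L,
$$

and in particular $P\le CL\le L^2$.

On $[\tau_e,L']$ we have $\vartheta X\ge(1-1/L)x$, and hence $\vartheta Y(t)\ge(1-1/L)y(t)-Ce^{-(t-\tau_e)/M}$. Together with Step 4, this gives

$$
\vartheta Q\ge\int_Iy-E .
$$

Finally, $|x(L')|\ge1/L$ implies $|X(L')|\ge c$, so $T\le L'+C\ell/\xi$ by Lemma 3.3(i). The rounds do not increase the input cost, and they add at most $2\lceil\ell\rceil$ jumps. The final lockdown and the jumps at the ends cost at most $C\ell$. Thus $K\le J_I+E$, and (8) follows.

*Step 6: Summation.* On a block, $\sigma$ varies by at most $\varepsilon L\le L^{-6}$. Lemma 3.4, inequality (8) and $\Pi_{W_n}\le C\ell$ give

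$$
\int_I\Pi_{W_n}(\sigma(t))\,y(t)\,dt\le(1+C/L)J_I+C\ell E .
$$

This also holds for blocks of mass at most $E$. Summing over all blocks yields

$$
\int_0^{\sigma^*-\xi}\Pi_{W_n}\,d\sigma\le\big(1+C\ell^3L^{-1/2}\big)\,\varepsilon J_0 .
$$

Since $\Pi_{W_n}\le C\ell$ and $\sigma(\infty)\ge\sigma^*-\xi$, the assertion follows. ∎

*Proof of Theorem 4.2.* Theorem 4.1 gives (3). With $\alpha=1/(10D_M)$, the two propositions give

$$
V(W_n)-Cn^{-\alpha}\le\varepsilon J^*\le\varepsilon J(u_n)\le V(W_n)+Cn^{-\alpha},\qquad \varepsilon J^*\ge c .
$$

This proves the cost estimate. For a family as in the theorem, $V(W_n)$ does not depend on $\varepsilon$. Hence the upper and lower limits of $\varepsilon J^*$ are finite and differ by at most $Cn^{-\alpha}$, for every large $n$. ∎

## 5. Examples

### 5.1. The SIRASD model

In the notation of [3], put $\hat\alpha=\alpha_S/(1-\rho)$ and $j=\psi(\beta_AI_A+\beta_SI_S)S/(N-D)$. The model reads

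$$
\begin{gathered}
\dot S=-j,\quad \dot I_A=(1-p)j-\alpha_AI_A,\quad \dot I_S=pj-\hat\alpha I_S,\quad \dot D=\rho\hat\alpha I_S,\\
\dot\psi=\gamma_0(1-\psi)(1-u)+\gamma_1(K_\psi\bar\psi-\psi)u,\qquad K_\psi=1-\frac{\hat\gamma I_A}{N-D},
\end{gathered}
$$

where $\hat\gamma=\gamma_K\rho\alpha_A/(1-\rho)$, $D(0)=0$ and $\psi(0)=1$. For the capacity $\varphi$, set $x=(I_A,I_S)/\varphi$, $y=x_2$ and $\varepsilon=\varphi/N$. We keep $x(0)>0$ and $S_0=S(0)/N$ fixed.

**Proposition 5.1.** *Let all rates be positive, $p,\bar\psi\in(0,1)$ and $\rho,\hat\gamma\in[0,1)$. Assume that $\bar\psi\mathcal R<1<\mathcal R$, where $\mathcal R=S_0\big((1-p)\beta_A/\alpha_A+p\beta_S/\hat\alpha\big)$. Then the model belongs to $\Sigma_M^{\rm opt}$ for some $M$ and all small $\varepsilon$.*

*Proof.* For every input, $D\le\rho N$ and $\int_0^\infty(I_A+I_S)\le CN$. Hence $S\ge cN$. Also $\psi\ge(1-\hat\gamma)\bar\psi$, so the true system matrix lies in a fixed set $\mathcal M$.

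As long as $y\le1$, the vector $x$ is bounded. Then $\psi$ is within $O(\varepsilon)$ of the response with $K_\psi=1$, which has the form (2). Integrating the equations for $I_S$ and $D$ gives

$$
\frac S{N-D}=q(\sigma)+O(\varepsilon),\qquad q(\sigma)=\frac{S_0-\hat\alpha\sigma/p}{1-\rho\hat\alpha\sigma},\qquad q'<0 .
$$

Choose $\bar\sigma$ such that $q(\bar\sigma)>0$ is sufficiently small, and absorb the errors into $\Delta$. The Perron root has a positive derivative with respect to $q$, so the condition on $\mathcal R$ gives (A3) and (A5). ∎

The parameters simulated in [3] give $\bar\psi\mathcal R\approx1.04$ and narrowly miss this condition. It holds for $\bar\psi\le0.29$. We have not used the feasibility theorem of [3].

### 5.2. Multi-group models

Consider groups with arbitrary stage structure and a common ICU pool:

$$
\dot x_i=T_ix_i+j_ie_i,\qquad \dot S_i=-\varepsilon j_i,\qquad j_i=S_i\,f_i(\psi,u)\cdot x .\tag{10}
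$$

Here $T_i$ is Metzler and Hurwitz, $e_i\ge0$, and $f_i\ge0$. The initial susceptible fractions $S_i(0)>0$ are fixed.

**Proposition 5.2.** *Suppose that (10), frozen at $S(0)$, satisfies (A1)–(A3) and has $\lambda>0$. Assume one of the following.*

*(a) Mixing is separable: $f_i=a_if$ with constants $a_i>0$.*

*(b) The groups share the stage structure and the measures: $T_i=T_1$, $e_i=e_1$ and $f_i\cdot x=\sum_kH_{ik}\,f(\psi,u)\cdot x_k$, with an irreducible contact matrix $H\ge0$.*

*Then (10) belongs to $\Sigma_M^{\rm opt}$ for some $M$ and all small $\varepsilon$.*

*Proof.* We have $\int_0^tx_i=(-T_i)^{-1}\big(e_i\int_0^tj_i+x_i(0)-x_i(t)\big)$. Hence $\varepsilon\int_0^\infty|x|\le C$, and $S_i\ge c$ for every input. As long as $y\le1$, the same identity gives

$$
\sigma=\omega\cdot(S(0)-S)+O(\varepsilon)
$$

with a fixed vector $\omega\ge0$, $\omega\ne0$.

It therefore suffices to find an input-independent smooth curve which $S$ follows up to $O(\varepsilon)$, along which all coordinates have negative derivative and the infection terms eventually become subcritical. We then parametrize a sufficiently long compact piece of it by $\omega\cdot(S(0)-S)$. On this piece, $\lambda_1$ is non-increasing and $\lambda$ has a negative derivative.

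In case (a), $S_i=S_i(0)e^{-a_i\Theta}$ with $\Theta=\varepsilon\int f\cdot x$.

In case (b), let $\varrho(S)$ and $\nu(S)$ be the Perron root and vector of $\operatorname{diag}(S)H$, with $|\nu|=1$. Let $\eta$ be a positive solution of $\dot\eta=T_1\eta+\varrho(S)(f\cdot\eta)e_1$. Then $\hat x_i=\nu_i(S)\eta$ solves the equation for $x$, up to a diagonal perturbation $O(\varepsilon)$ of the matrix.

By Birkhoff's theorem [5], a matrix with entries in $[c,C]$ contracts Hilbert's projective metric by a fixed factor less than one. With Lemma A.1(i), the projective distance between $x$ and $\hat x$ is thus $O(\varepsilon+e^{-ct})$. Hence $j=|j|\big(\nu(S)+O(\varepsilon+e^{-ct})\big)$. Grönwall's lemma in the bounded variable $\Theta=\varepsilon\int|j|$ shows that $S$ is within $O(\varepsilon)$ of the solution of $dS/d\Theta=-\nu(S)$. Along that solution, $|S|$ decreases at unit speed while $\nu_i\le CS_i/\varrho$. This forces $\varrho\to0$. ∎

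### 5.3. A counterexample without (A5)

If the measures can steer who becomes immune, knowledge of the future dynamics may have first-order value.

**Proposition 5.3.** *There are two systems in a class $\Sigma_M$ and a cost $J$ with the following property for all small $\varepsilon$. Every deterministic causal output feedback which is safe for both systems satisfies $J\ge\frac53J^*$ for one of them, even with exact measurements.*

*Proof.* Let $U=\{0,1,2\}$, $y=x\in\mathbb R$, $x(0)=\frac12$ and $J=\int\mathbf 1_{u\ne0}$. For $k=1,2$, put $s_k=\min\{2,\varepsilon\int_0^tx\mathbf 1_{u=k}\}$. In system $i\in\{1,2\}$, let

$$
A(s,1)=A(s,2)=-1,\qquad A(s,0)=\max\{-1,\min\{1,\,11-10s_i\}\}.
$$

In system $i$, apply the measure $i$ whenever $x$ reaches $0.99$, until $x=0.98$. No new lockdown starts once $s_i\ge1.1$, so $J^*\le1.2/\varepsilon$.

A safe input of finite cost must reach $s_i=1$ in system $i$, since otherwise $x$ is unbounded. Under a common feedback, the two runs coincide until $\max\{s_1,s_2\}=1$. Say that $s_1=1$ at this time. In system $2$, either the cost is infinite or eventually $s_1+s_2\ge2$. Since $x\le1$, we obtain $J\ge2/\varepsilon$. ∎

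## 6. Conclusion

For small capacity per inhabitant, one feedback law respects the ICU capacity in every system satisfying (A1)–(A4) for which a permanent lockdown does so. Under (A5), it also attains the cost of a fully informed planner to first order, for any choice of the cost weights. It needs neither the number of compartments, nor the relative degree, nor derivatives of the output.

Two questions remain open. The first is the best possible rate, and whether a short list of schedules gives useful guarantees at realistic capacities. The second concerns separately controlled regions, for which we have proved safety but not optimality. By Proposition 5.3, an optimality result there must use structure beyond (A1)–(A4).

## Appendix A. Properties of solutions

A positive solution is called *balanced* if $\min_jx_j\ge c|x|$. The following statements also apply to frozen models.

**Lemma A.1.** *Let $B(\cdot)$ and $B'(\cdot)$ be measurable with values in $\mathcal M$.*

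*(i) The transition matrix of $\dot x=Bx$ over a unit time interval has entries in $[c,C]$. Initially balanced solutions remain balanced, and $|\frac d{dt}\ln|x||\le C$. For constant $B$ with Perron data $\lambda,v,l$ and $l\cdot v=1$, we have $e^{tB}=e^{\lambda t}(vl^\top+O(e^{-ct}))$.*

*(ii) If $\dot x=Bx$, $\dot x'=B'x'$, $x'$ is balanced and $x(0)\le\theta x'(0)$, then $x(t)\le\theta\exp\big(C\int_0^t\|B-B'\|\big)x'(t)$.*

*(iii) We have $|x(t)|\le Cy(t)$ for $t\ge M$, and for all $t$ in a frozen wave. As long as $y\le1$, we have $|x|\le C$, and $\int_Iy\le C+C\int_I|x|$ for every interval $I$.*

*(iv) Two responses satisfy $|\psi(t)-\psi'(t)|\le Ce^{-ct}|\psi(0)-\psi'(0)|+C\int_0^te^{-c(t-a)}\mathbf 1_{u(a)\ne u'(a)}\,da$.*

*(v) Let $l_0=l$, and let $l_1(s)$ be the left Perron vector belonging to $\lambda_1(s)$, with $|l_1|=1$. For $k\in\{0,1\}$, as long as $y\le1$,*

$$
\frac d{dt}\ln\big(l_k(s)\cdot x\big)=\lambda_k(s)+O\big(\varepsilon+\mathbf 1_{u\ne k}+|\psi-\bar\psi(k)|\big).
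$$

*In a frozen model this holds without the term $\varepsilon$ and without the bound on $y$. If $u=k$ from $t_0$ on, the last term is $O(e^{-c(t-t_0)})$. On an interval with $u=0$ and $|\lambda(s)|\ge\xi\ge n^{-5}$, we have $\int(|x|+y)\le C/\xi$ as long as $y\le1$.*

*Proof.* (i) Let $\Gamma$ be the adjacency matrix of the graph. The transition matrix dominates $e^{-M}\exp(\Gamma/M)$, which is positive. Within the first time unit, each entry of $x$ decays at most at the rate $M$. This proves balance. The last claim follows from the Perron–Frobenius theorem and the compactness of $\mathcal M$.

(ii) Since $x'$ is balanced, the right-hand side is a supersolution of the cooperative equation $\dot x=Bx$.

(iii) By (i), $x_j(t-a)\ge c|x(t)|$ for $0\le a\le M$, so (A1) gives the first claim. For $t\le M$, the state is bounded in any case. The integral estimate follows from the exponential tails of the $\mu_i$.

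(iv) Apply variation of constants to (2).

(v) Perron roots and vectors are smooth on the compact convex set $\mathcal M$, hence Lipschitz. Differentiate $l_k(s)\cdot x$ and use (A4) and (iv). In the last claim, the bounded function $z$ grows or decays at a rate of at least $\xi/2$, up to a bounded factor. Its integral is thus at most $C/\xi$, and (iii) completes the proof. ∎
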